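\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{Splitting for monotone operators:\\ exact rates against arbitrary communication protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Methods of ADMM type are usually accelerated by variable metrics and dynamic step sizes. We determine how much these, or any other devices, can achieve in the following model. Maximally monotone operators on $\R^d$ are held by separate agents, who have unlimited computing power and broadcast $n$ messages in a prescribed order. Given a quadratic a priori bound on a solution, the smallest squared distance to it that can be guaranteed in high dimension is the value of an explicit semidefinite program. A method that evaluates one ordinary resolvent and sends one vector per turn comes arbitrarily close to this value. No randomized protocol improves on it by a fixed margin, even with messages of $e^{cd}$ bits, where $c>0$ does not depend on $d$. For the sum of a strongly monotone and a monotone operator we compute the optimal error exactly. It has order $1/n$, so in this model no choice of metrics improves the worst-case order of the accelerated ADMM of Bo\c t and Csetnek. We also obtain the exact linear rate for two smooth strongly convex functions, and the asymptotically sharp constant for the resolvent of a sum of $p$ operators visited cyclically.

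\section{Introduction and preliminaries}\label{sec1}

Consider the monotone inclusion problem
\begin{equation}\label{incl}
\mbox{find } x \mbox{ such that } 0\in Ax+(L^*\circ B\circ L)x+Cx,
\end{equation}
where $A$ and $B$ are maximally monotone, $C$ is monotone and Lipschitz continuous, and $L$ is linear and continuous. A splitting method treats $A$ and $B$ in separate steps. Bo\c t and Csetnek \cite{bc} extended the ADMM to such problems and showed that several primal-dual algorithms arise from it through suitable metrics in the subproblems. For strongly monotone $A+C$ they combined variable metrics with dynamic step sizes and obtained $\|x^n-x^*\|=O(1/n)$.

Scalar step sizes already give this order \cite{cp,bchh,dy}, so one would like to know whether better metrics give a better rate. A metric can be computed from the operators, adapted during the iteration or learned \cite{lmn,so,zgu}. The question therefore concerns methods that use much more information than the values of a few resolvents.

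The known lower complexity bounds do not answer it. Those in \cite{ws,ll,ox,zhz} concern gradient or proximal oracles. Chari, Jang, Ryu and A\c c\i kme\c se \cite{cjra} identified the optimal order and leading constant for a strongly monotone plus a monotone operator, again for proximal access. Arjevani and Shamir \cite{as} allowed more local computation and proved that $\Omega(\sqrt\kappa\log(1/\eps))$ rounds of communication are needed for smooth strongly convex functions with condition number $\kappa$. They assume that new points lie in spans built from gradients, Hessians and diagonal preconditioners; without this assumption they treat a single round. The hard instances in all these works have short descriptions, so they become easy as soon as the data of one operator may be passed to the step that handles the other. Bounds without assumptions on the algorithm are known for the total number of bits \cite{tl,vww} and for rounds in low-dimensional linear programming \cite{akz}. To our knowledge, none of them yields the dimension-free rates of splitting methods.

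In this paper we retain only the feature that defines splitting: different operators are handled separately. Each operator belongs to an agent, who knows it completely and may compute anything from it. The agents broadcast $n$ messages in a prescribed order, and then one of them outputs an estimate of the solution. Our main result (Theorems \ref{th-upper} and \ref{th-lower}) gives the exact worst-case error in this model as the dimension $d$ grows, for any number of operators and any order. It says that \emph{one ordinary resolvent per turn, with scalar coefficients fixed in advance, is as good as any randomized protocol whose messages have size subexponential in $d$}.

In Section \ref{sec3} we evaluate this error in three cases. Here $R$ is an a priori bound on a primal-dual solution, in a norm specified in each theorem.
\begin{itemize}
\item For a $\gamma$-strongly monotone plus a monotone operator, the error is exactly $R/(\gamma n+\omega)$, with an explicit constant $\omega$ (Theorem \ref{th-two}). This answers the question about metrics in the negative.
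\item For two smooth strongly convex functions with condition number $\kappa$, it is exactly $\sqrt{\kappa/(\kappa+1)}\,\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^nR$ (Theorem \ref{th-smooth}). For this class, the round lower bound of \cite{as} thus holds without their structural assumption.
\item For the inclusion $0\in\gamma x+\sum_{i=1}^pT_ix$ with agents in cyclic order, it is asymptotic to $\sqrt{p(p^2-1)/12}\;R/(\gamma n)$ (Theorem \ref{th-many}).
\end{itemize}

The model has limits. Messages have finitely many bits, since a single exact real number could encode an entire instance. The dimension has to be large compared with $n$. For three or more agents we do not treat adaptive or random speaking orders. Our hard instances are built from polytopes with many vertices, and we claim no lower bound for linear operators.

Matching methods with hard instances through semidefinite programming is an idea from performance estimation \cite{dt,dta,rtbg}. Pointer jumping is the classical source of round lower bounds \cite{nw}, and Lemma \ref{lem-pointer} is a variant of a theorem of Viola and Wigderson \cite{vw}. For two agents, the optimal methods are variants of Peaceman--Rachford splitting \cite{lm,gb,cjra}, and our contribution there is the lower bound. The main new ingredient is an embedding of pointer jumping into monotone operators which loses nothing in the constant.

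\medskip

We now fix the notation; see \cite{book} for monotone operator theory. Let $\cH$ be a real Hilbert space. If $T:\cH\rightrightarrows\cH$ is maximally monotone, then its resolvent $J_T=(\id+T)^{-1}$ is single-valued and defined everywhere, and $2J_T-\id$ is nonexpansive. For a nonempty closed convex set $C$ we write $N_C$ for its normal cone operator, which is maximally monotone, and $d_C$ for its distance function.

For $r\times r$ matrices, $\succeq$ is the Loewner order, $\|M\|$ is the spectral norm and $\langle M,G\rangle=\tr(M^TG)$. For $w,w'\in\cH^r$, $\xi\in\R^r$ and $h\in\cH$ we set
\[
\xi\cdot w=\sum_j\xi_jw_j,\qquad \xi\otimes h=(\xi_1h,\dots,\xi_rh),\qquad M[w,w']=\sum_{j,l}M_{jl}\langle w_j,w'_l\rangle,
\]
and $M[w]=M[w,w]$. If $M\succeq0$, then $\|w\|_M=\sqrt{M[w]}$ is a seminorm on $\cH^r$. Finally, $[D]=\{1,\dots,D\}$.

\section{Splitting methods as communication protocols}\label{sec2}

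\subsection{Problem formulation, algorithm and particular cases}

We work with a system of inclusions in which strong monotonicity and cocoercivity can be absorbed into the linear coupling.

\begin{problem}\label{pr}
Let $p,r\geq2$. For each $i\in[p]$ let $\xi_i,\eta_i\in\R^r$ be linearly independent. Let $P\succ0$ and $S\succeq0$, $S\neq0$, be $r\times r$ matrices. These data are public. Agent $i$ holds a maximally monotone operator $T_i:\cH\rightrightarrows\cH$. We call $w\in\cH^r$ a \emph{solution} if
\begin{equation}\label{system}
\eta_i\cdot w\in T_i(\xi_i\cdot w)\qquad\forall i\in[p].
\end{equation}
It is known that there is a solution $w^*$ with $\|w^*\|_P\leq1$. The task is to find $\hat w$ such that $\|\hat w-w^*\|_S$ is small for every such solution.
\end{problem}

A \emph{schedule} is a sequence $i_0,\dots,i_n\in[p]$. For $\cH=\R^d$, a \emph{$b$-bit protocol} with this schedule proceeds as follows. At turn $k=0,\dots,n-1$ agent $i_k$ broadcasts a string of $b$ bits, and at turn $n$ agent $i_n$ outputs $\hat w$. Each message, and the output, is an arbitrary function of the speaker's operator, the earlier messages and a shared random seed. We require only measurability in the seed.

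\begin{remark}\label{rem-cases}
(i) Let $A$ be maximally monotone and $\gamma$-strongly monotone, and let $B$ be maximally monotone. The primal-dual system $-y\in Ax$, $y\in Bx$ has the form \eqref{system} with
\begin{equation}\label{two}
w=(x,y),\quad T_1=A-\gamma\id,\quad T_2=B,\quad \xi_1=\xi_2=(1,0),\quad \eta_1=(-\gamma,-1),\quad\eta_2=(0,1).
\end{equation}
For $S=\diag(1,0)$ the error is the distance to the unique zero of $A+B$. The strongly monotone case of \eqref{incl} is covered by giving $A+C$ to the first agent and a maximally monotone extension of $L^*\circ B\circ L$ to the second.

(ii) Let $0<\mu<\beta$. For $A:\cH\to\cH$, the operator $A-\mu\id$ is $(\beta-\mu)^{-1}$-cocoercive if and only if $Ax=\mu x+(\id-J_T)((\beta-\mu)x)$ for some maximally monotone $T$. In this case
\begin{equation}\label{sector}
a=Ax\iff a-\mu x\in T(\beta x-a).
\end{equation}
This class contains the gradients of all $\mu$-strongly convex functions with $\beta$-Lipschitz gradient. The choice $T=N_{(\beta-\mu)C}$ gives the gradient of $\frac\mu2\|\cdot\|^2+\frac{\beta-\mu}2d_C^2$.

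(iii) Run in finite precision, the algorithms of \cite{bc} are protocols with two messages per iteration. This remains so if each agent computes its metrics from its own operator and the whole history, or if the agents exchange matrices, cutting planes or polynomially many graph points.
\end{remark}

We set $Q_i=\xi_i\eta_i^T+\eta_i\xi_i^T$. This matrix is indefinite, and $Q_i[w]=2\langle\xi_i\cdot w,\eta_i\cdot w\rangle$. By monotonicity, $Q_i[w-w']\geq0$ whenever $w$ and $w'$ both satisfy the $i$-th inclusion in \eqref{system}. For a fixed schedule and numbers $t,\lambda_0,\dots,\lambda_n$ let
\begin{equation}\label{Pk}
P_0=tP,\qquad P_{k+1}=P_k-\lambda_kQ_{i_k}\quad(k=0,\dots,n).
\end{equation}
We consider the semidefinite programs
\begin{equation}\label{D}
\min\big\{t:\ t,\lambda_0,\dots,\lambda_n\geq0,\ \ P_1,\dots,P_n\succeq0,\ \ P_{n+1}\succeq S\big\}
\end{equation}
and
\begin{equation}\label{P}
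\max\big\{\langle S,G_n\rangle:\ G_0\succeq\dots\succeq G_n\succeq0,\ \ \langle P,G_0\rangle\leq1,\ \ \langle Q_{i_k},G_k\rangle\geq0\ \ (k=0,\dots,n)\big\}.
\end{equation}
The first one will produce an algorithm. The second will produce hard instances, in which $G_k$ is approximately the Gram matrix of the part of the solution that is still hidden at turn $k$.

\begin{lemma}\label{lem-dual}
The programs \eqref{D} and \eqref{P} have optimal solutions and a common positive value, which we denote by $\theta^2$, with $\theta>0$. In \eqref{P} this value is approached by points at which all scalar inequalities are strict.
\end{lemma}

\begin{proof}
Put $G_{n+1}=0$ and use the variables $X_k=G_k-G_{k+1}\succeq0$. The feasible set of \eqref{P} is compact, because $P\succ0$. Since each $Q_i$ is indefinite, we can choose positive definite $X_n,X_{n-1},\dots,X_0$ successively so that $\langle Q_{i_k},G_k\rangle>0$ for all $k$. After rescaling we also have $\langle P,G_0\rangle<1$. Hence the value is positive and Slater's condition holds. Convex combinations of this point with a maximizer give the last assertion.

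The Lagrangian with multipliers $t,\lambda_k\geq0$ equals
\[
t+\langle S,X_n\rangle-\sum_{k=0}^n\langle P_{k+1},X_k\rangle.
\]
Its supremum over $X_0,\dots,X_n\succeq0$ is $t$ if the multipliers are feasible for \eqref{D}, and $+\infty$ otherwise. Lagrange duality finishes the proof.
\end{proof}

\begin{algorithm}\label{alg}
Let $t>0$ and $\lambda_0,\dots,\lambda_n\geq0$ be such that the matrices in \eqref{Pk} are positive definite. For each $k$, writing $i=i_k$, choose $\mu_k>0$ and $v_k\in\R^r$ with
\[
Q_iv_k=-\mu_kP_kv_k,\qquad \xi_i^Tv_k=1,
\]
and set $\tau_k=-1/(\eta_i^Tv_k)$ and $s_k=\lambda_k\mu_k/(1+\lambda_k\mu_k)$. Start from $w^0=0$ and compute for $k=0,\dots,n$
\begin{align}
h^k&=J_{\tau_kT_i}\big(\xi_i\cdot w^k+\tau_k\,\eta_i\cdot w^k\big)-\xi_i\cdot w^k,\label{h}\\
w^{k+1}&=w^k+s_k\,v_k\otimes h^k.\label{w}
\end{align}
For $k<n$, agent $i_k$ broadcasts the vector $s_kh^k$. The output is $w^{n+1}$.
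\end{algorithm}

The coefficients are well defined. Indeed, $P_k^{-1/2}Q_iP_k^{-1/2}$ has a negative eigenvalue $-\mu_k$. A nonzero solution of $Q_iv=-\mu_kP_kv$ satisfies $2(\xi_i^Tv)(\eta_i^Tv)=v^TQ_iv<0$. Thus it can be normalized as required, and then $\tau_k>0$.

\subsection{Convergence analysis}

\begin{theorem}\label{th-upper}
Consider Problem \ref{pr} with a fixed schedule, and let $\theta'>\theta$. The coefficients of Algorithm \ref{alg} can be chosen, independently of $\cH$ and of the operators, so that $\|w^{n+1}-w^*\|_S\leq\theta'$ for every solution with $\|w^*\|_P\leq1$. For $\cH=\R^d$ the same guarantee holds with messages rounded to $O(d)$ bits, where the constant depends only on the public data, the schedule and $\theta'$.
\end{theorem}

\begin{proof}
Take the numbers $\lambda_k$ from an optimal solution of \eqref{D}, and take $t\in(\theta^2,\theta'^2)$. Then all $P_k$ are positive definite and $P_{n+1}\succeq S$. Let $w^*$ be a solution. We show that, whatever the value of $w^k$,
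\begin{equation}\label{fejer}
\|w^{k+1}-w^*\|_{P_{k+1}}\leq\|w^k-w^*\|_{P_k}.
\end{equation}
We omit the index $k$ from $v,h,\lambda,\mu,s$, and write $Q=Q_{i_k}$ and $N=v^TP_kv$. Decompose
\[
w^*-w^k=z+v\otimes q,\qquad\mbox{where } q\in\cH \mbox{ and } (P_kv)\cdot z=0.
\]
Since $Qv=-\mu P_kv$, the vector $z$ is orthogonal to $v\otimes\cH$ with respect to each of $P_k$, $Q$ and $P_{k+1}$. By \eqref{h}, the point $w^k+v\otimes h$ satisfies the inclusion of agent $i_k$. Monotonicity therefore gives
\[
0\leq Q[z+v\otimes(q-h)]=Q[z]-\mu N\|q-h\|^2.
\]
Convexity of the squared norm gives $(1+\lambda\mu)\|q-sh\|^2\leq\|q\|^2+\lambda\mu\|q-h\|^2$. Combining the two inequalities, we get
\begin{align*}
\|w^*-w^{k+1}\|^2_{P_{k+1}}&=P_k[z]-\lambda Q[z]+(1+\lambda\mu)N\|q-sh\|^2\\
&\leq P_k[z]+N\|q\|^2=\|w^*-w^k\|_{P_k}^2.
\end{align*}
This proves \eqref{fejer}, and hence $\|w^{n+1}-w^*\|_S\leq\sqrt t\,\|w^*\|_P<\theta'$.

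Suppose now that each message is replaced by a vector at distance at most $\eps\leq1$, which all agents then use in \eqref{w}. This adds at most $\eps(v_k^TP_{k+1}v_k)^{1/2}$ to the right-hand side of \eqref{fejer}. The final error is thus at most $\theta'$ if $\eps$ is small, independently of $d$. As the matrices $P_k$ are positive definite, the iterates and the vectors $s_kh^k$ stay in balls whose radius $\varrho$ does not depend on $d$. A ball of radius $\varrho$ in $\R^d$ has an $\eps$-net of at most $(1+2\varrho/\eps)^d$ points, so $O(d)$ bits suffice.
\end{proof}

\subsection{The lower bound}

A \emph{pointer tree of height $m$} is a tuple $F=(F_0,\dots,F_m)$ of maps $F_k:[D]^k\to[D]$; in particular, $F_0\in[D]$. Its \emph{path} $\pi\in[D]^{m+1}$ is defined by $\pi_k=F_k(\pi_0,\dots,\pi_{k-1})$.

In the \emph{pointer game}, a tree of height $n$ is drawn uniformly at random. There are players $0,\dots,n$, and player $k$ sees all the maps except $F_k$. Players $0,\dots,n-1$ broadcast $b$ bits each, in this order, and then player $n$ guesses $\pi_n$. We give a short proof of the estimate we need. Its central idea, to run many copies of a strategy that share their first message, comes from \cite{vw}.

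\begin{lemma}\label{lem-pointer}
If $1\leq b\leq D$, then every strategy wins the pointer game with probability at most $5(n+1)\sqrt{b/D}$.
\end{lemma}

\begin{proof}
By averaging, it suffices to consider deterministic strategies. Let $\Gamma(m,t)$ be the game played on $t$ independent uniform trees of height $m$, in which player $k$ sees everything except the $t$ maps of level $k$, messages have $bt$ bits, and player $m$ guesses the last letter of each of the $t$ paths. Let $Z$ be the number of correct guesses. Fix $s\in[D]$. We prove by induction on $m$ that, for all $t$ and all strategies,
\begin{equation}\label{mgf}
\E\,2^Z\leq e^{t\varphi_m},\qquad\mbox{where }\varphi_m=\frac1D+m\Big(\frac bs+\frac sD\Big).
\end{equation}
For $m=0$ the guesses are constants, so $\E\,2^Z=(1+1/D)^t$.

Let $m\geq1$. The input consists of the root pointers $J\in[D]^t$ and, independently, a family $Y$ of $tD$ independent uniform subtrees of height $m-1$, indexed by $[t]\times[D]$. The first message is a function of $Y$ alone. Let $Z_\omega(J,Y)$ be the number of correct guesses when this message is replaced by a fixed string $\omega$. Let $J^1,\dots,J^s$ be independent copies of $J$. Applying Jensen's inequality in $Y$, and then summing over all possible first messages, we obtain
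\begin{equation}\label{jensen}
(\E\,2^Z)^s\leq\E_Y\big(\E_J\,2^Z\big)^s\leq\sum_{\omega\in\{0,1\}^{bt}}\E_{J^1,\dots,J^s}\,\E_Y\,2^{\sum_{l=1}^sZ_\omega(J^l,Y)}.
\end{equation}

Fix $\omega$ and $J^1,\dots,J^s$. Call $(j,l)\in[t]\times[s]$ \emph{repeated} if $J^l_j=J^{l'}_j$ for some $l'<l$, and let $U$ be the number of repeated pairs. The other pairs select $ts-U$ distinct subtrees $(j,J^l_j)$. Select $U$ further subtrees arbitrarily, and condition on all unselected subtrees. Players $1,\dots,m$ can carry out the $s$ executions with root pointers $J^1,\dots,J^s$ in parallel, using messages of $bts$ bits. For a subtree selected by a nonrepeated pair $(j,l)$, they adopt the $j$-th guess of the $l$-th execution; for the other selected subtrees they guess arbitrarily. This is a strategy in $\Gamma(m-1,ts)$, and its score $Z'$ satisfies $\sum_lZ_\omega(J^l,Y)\leq Z'+U$. By the induction hypothesis, the innermost expectation in \eqref{jensen} is at most $2^Ue^{ts\varphi_{m-1}}$.

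Given the pointers that precede it in lexicographic order, each pair is repeated with probability at most $s/D$. Hence $\E\,2^U\leq(1+s/D)^{ts}$, and
\[
(\E\,2^Z)^s\leq 2^{bt}\,e^{ts(s/D+\varphi_{m-1})}\leq e^{ts\varphi_m}.
\]
This proves \eqref{mgf}.

Now take $t=1$, $m=n$ and $s=\lceil\sqrt{bD}\,\rceil$, so that $\varphi_n\leq(3n+1)\sqrt{b/D}$. The winning probability $q$ satisfies $q\ln2\leq\ln(1+q)\leq\varphi_n$, which yields the claim.
\end{proof}

The next lemma turns a strictly feasible point of \eqref{P} into a family of hard instances.

\begin{lemma}\label{lem-embed}
Let $G_0\succeq\dots\succeq G_n\succeq0$, $\theta'\geq0$ and $\eps>0$ satisfy
\begin{equation}\label{margin}
\langle P,G_0\rangle\leq1-\eps,\qquad\langle Q_{i_k},G_k\rangle\geq4\eps\quad(k=0,\dots,n),\qquad\langle S,G_n\rangle\geq\theta'^2+3\eps.
\end{equation}
Set
\[
K=\max\Big\{\|P\|,\ \|S\|,\ \max_i\|\xi_i\|\|\eta_i\|\Big\},\qquad\delta=\frac{\eps}{Kr(n+1)\tr G_0}.
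\]
Let $b\geq1$, $D\geq\max\{2,b\}$ and $d\geq4\delta^{-2}\ln(2rD^{n+1})$ be integers. Then there is a random instance of Problem \ref{pr} in $\R^d$, in which every $T_i$ is the normal cone operator of a polytope, and a solution $w^*$ of it with $\|w^*\|_P\leq1$, such that every $b$-bit protocol satisfies
\[
\Prob\big(\|\hat w-w^*\|_S\leq\theta'\big)\leq5(n+1)\Big(1+\frac{\theta'^2}{\eps}\Big)\sqrt{\frac bD}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a candidate solution for each path.} There are at most $2rD^{n+1}$ pairs $(\sigma,l)$, where $\sigma$ is a word over $[D]$ of length between $1$ and $n+1$ and $l\in[r]$. We fix unit vectors $u_{\sigma,l}\in\R^d$ such that the inner product of any two of them with different indices has absolute value at most $\delta$. Such vectors exist: by Hoeffding's inequality, two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ violate the requirement with probability at most $2e^{-\delta^2d/2}$, and the assumption on $d$ allows a union bound.

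Put $G_{n+1}=0$ and factor $G_k-G_{k+1}=\sum_{l=1}^rv_{kl}v_{kl}^T$ with $v_{kl}\in\R^r$. For $\pi\in[D]^{n+1}$ define
\[
w(\pi)=\sum_{k=0}^n\sum_{l=1}^rv_{kl}\otimes u_{(\pi_0,\dots,\pi_k),l}.
\]
Let $j$ be the first index at which $\pi$ and $\pi'$ differ, with $j=n+1$ if $\pi=\pi'$. The two sums $w(\pi)$ and $w(\pi')$ have in common exactly the terms with $k<j$. Hence, for every $r\times r$ matrix $M$ with $\|M\|\leq K$,
\begin{equation}\label{gram}
\big|M[w(\pi),w(\pi')]-\langle M,G_0-G_j\rangle\big|\leq\delta K\Big(\sum_{k,l}\|v_{kl}\|\Big)^2\leq\delta Kr(n+1)\tr G_0=\eps.
\end{equation}
In particular, $\|w(\pi)\|_P\leq1$ for every $\pi$.

\emph{Step 2: the operators.} Draw a uniform pointer tree $F$ of height $n$, and let $\pi^*$ be its path. For $i\in[p]$ define
\[
\Pi_i=\big\{\pi\in[D]^{n+1}:\ \pi_k=F_k(\pi_0,\dots,\pi_{k-1})\mbox{ for all $k$ with }i_k\neq i\big\},
\]
\[
C_i=\conv\{\xi_i\cdot w(\pi):\pi\in\Pi_i\},\qquad T_i=N_{C_i}.
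\]
Observe that $T_{i_k}$ does not depend on $F_k$.

The path $\pi^*$ belongs to every $\Pi_i$. Let $\pi\in\Pi_i$ be another path, and let $j$ be the first index at which it differs from $\pi^*$. By the definition of $\Pi_i$, we must have $i_j=i$. Applying \eqref{gram} twice with $M=\eta_i\xi_i^T$, and using \eqref{margin}, we get
\[
\big\langle\eta_i\cdot w(\pi^*),\ \xi_i\cdot w(\pi^*)-\xi_i\cdot w(\pi)\big\rangle\geq\tfrac12\langle Q_{i_j},G_j\rangle-2\eps\geq0.
\]
Consequently $\eta_i\cdot w(\pi^*)\in N_{C_i}(\xi_i\cdot w(\pi^*))$ for every $i$. Thus $w^*=w(\pi^*)$ is a solution.

\emph{Step 3: an accurate output nearly determines the last pointer.} If $\pi$ and $\pi'$ differ in their last letter only, then \eqref{gram} and \eqref{margin} give
\[
\|w(\pi)-w(\pi')\|_S^2\geq2\langle S,G_n\rangle-4\eps\geq2(\theta'^2+\eps).
\]
For a point $\hat w$, let $\mathcal L$ be the set of letters $a\in[D]$ with $\|\hat w-w(\pi_0^*,\dots,\pi^*_{n-1},a)\|_S\leq\theta'$. For any points $z_1,\dots,z_m$ one has
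\[
\frac1{2m^2}\sum_{a,a'}\|z_a-z_{a'}\|_S^2\leq\frac1m\sum_a\|z_a-\hat w\|_S^2.
\]
If $m=|\mathcal L|\geq1$, it follows that $(1-1/m)(\theta'^2+\eps)\leq\theta'^2$. Hence $|\mathcal L|\leq1+\theta'^2/\eps$.

\emph{Step 4: reduction to the pointer game.} Player $k$ sees all maps except $F_k$ and therefore knows $T_{i_k}$. The players can thus simulate any protocol. Player $n$ obtains $\hat w$ and also knows $\pi^*_0,\dots,\pi^*_{n-1}$. This player computes $\mathcal L$ and, if it is nonempty, guesses a uniformly random element of it. If $\|\hat w-w^*\|_S\leq\theta'$, then $\pi_n^*\in\mathcal L$, so the guess is correct with conditional probability at least $(1+\theta'^2/\eps)^{-1}$. The claim follows from Lemma \ref{lem-pointer}.
\end{proof}

We can now prove the converse of Theorem \ref{th-upper}.

\begin{theorem}\label{th-lower}
Consider Problem \ref{pr} with a fixed schedule, and let $0\leq\theta'<\theta$. There are $c>0$ and $d_0$, depending only on the public data, the schedule and $\theta'$, with the following property. For every $d\geq d_0$ there is a random instance in $\R^d$, in which every $T_i$ is the normal cone operator of a polytope, and a solution $w^*$ of it with $\|w^*\|_P\leq1$, such that every randomized $b$-bit protocol with $b\leq e^{cd}$ satisfies
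\[
\Prob\big(\|\hat w-w^*\|_S\leq\theta'\big)\leq e^{-cd}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem-dual}, there are $G_0,\dots,G_n$ and $\eps>0$ satisfying \eqref{margin}. With $\delta$ as in Lemma \ref{lem-embed}, put
\[
c=\frac{\delta^2}{40(n+1)},\qquad D=\lceil e^{5cd}\rceil.
\]
Then $4\delta^{-2}\ln(2rD^{n+1})\leq d/2+O(1)$, so the lemma applies for large $d$. Its instance does not depend on $b$. For $b\leq e^{cd}$ it bounds the probability by a constant multiple of $e^{-2cd}$, which is at most $e^{-cd}$ for large $d$.
\end{proof}

In view of Theorems \ref{th-upper} and \ref{th-lower}, we call $\theta$ the \emph{minimax error} of the schedule.

\begin{remark}\label{rem-sim}
For two agents, alternating schedules also cover simultaneous exchanges. Suppose that both agents send a message in each of $n$ rounds, after which a designated agent outputs. Take the alternating schedule with $n$ messages that ends with this agent, and let the $k$-th message contain what its sender would have sent in rounds $k-1$ and $k$. This simulates the protocol with twice as many bits per message. Hence the lower bounds for two agents below also hold for $n$ simultaneous rounds.
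\end{remark}

\section{Exact rates under strong monotonicity}\label{sec3}

In this section the error is the distance to the primal solution $x^*$, which is unique. Each statement about the minimax error includes both the guarantee of Theorem \ref{th-upper} and the impossibility result of Theorem \ref{th-lower}.

We use \eqref{D} in the following form. For $\Lambda\in\R^p$ let $P(\Lambda)=P-\sum_i\Lambda_iQ_i$. A \emph{staircase} is a sequence $\Lambda^{-1}=0,\Lambda^0,\dots,\Lambda^n$ in which $\Lambda^k$ is obtained from $\Lambda^{k-1}$ by adding some $\lambda_k\geq0$ to coordinate $i_k$, and $P(\Lambda^k)\succeq0$ for all $k$. Dividing the constraints of \eqref{D} by $t$, we see that
\begin{equation}\label{stair}
\theta^{-2}=\max\big\{s:\ P(\Lambda^n)\succeq sS\mbox{ for some staircase}\big\}.
\end{equation}

\begin{theorem}\label{th-two}
Let $\gamma,c_0,R>0$. Agent 1 holds a maximally monotone and $\gamma$-strongly monotone operator $A$, and agent 2 holds a maximally monotone operator $B$. Assume that there are $x^*,y^*$ with
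\[
-y^*\in Ax^*,\qquad y^*\in Bx^*,\qquad c_0^2\|x^*\|^2+\|y^*\|^2\leq R^2.
\]
For an alternating schedule with $n$ messages, the minimax error for $x^*$ is
\[
\frac{R}{\gamma n+\omega},\qquad\mbox{where }\ \omega=\begin{cases}\sqrt{c_0^2+\gamma^2}&\mbox{if agent 1 starts,}\\ c_0&\mbox{if agent 2 starts.}\end{cases}
\]
The lower bound holds already for $A=\gamma\id+N_{C_1}$ and $B=N_{C_2}$ with polytopes $C_1,C_2$, that is, for projecting the origin onto $C_1\cap C_2$.
\end{theorem}

\begin{proof}
By homogeneity we may take $R=1$. We use \eqref{two}, with $P=\diag(c_0^2,1)$ and $S=\diag(1,0)$. The quadratic form of $P(\Lambda)$ on $\R^2$ is
\[
(y+cx)^2+sx^2,\qquad\mbox{where } c=\Lambda_1-\Lambda_2,\quad s=c_0^2+2\gamma\Lambda_1-c^2.
\]
Thus a staircase has to keep $s\geq0$, and $\theta^{-2}$ is the largest possible final value of $s$.

We follow the point $(c,\sqrt s)$ in the upper half-plane, which starts at $(0,c_0)$. Since
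\[
s+(c-\gamma)^2=c_0^2+\gamma^2+2\gamma\Lambda_2\qquad\mbox{and}\qquad s+c^2=c_0^2+2\gamma\Lambda_1,
\]
agent 1 moves the point to the right along a circle centered at $(\gamma,0)$, and agent 2 moves it to the left along a circle centered at $(0,0)$. The radius at turn $0$ is $\omega$. By the triangle inequality, the radius grows by at most $\gamma$ from one turn to the next. Hence $\sqrt s\leq\omega+\gamma n$ at the end. Equality is attained if each of the first $n$ moves continues until $s=0$, and the last move stops at the top of its circle.
\end{proof}

The hard instances have the form \eqref{incl} with $L=\id$ and $C=0$. By Remark \ref{rem-cases}(iii), the order $1/n$ obtained in \cite[Section 3]{bc} is therefore optimal in our model, whatever metrics are used.

\begin{remark}
When agent 2 starts, the value in Theorem \ref{th-two} is attained exactly by Peaceman--Rachford splitting with penalties $c_k=c_0+\gamma k$; compare \cite{cjra}. With $T_1,T_2$ as in \eqref{two} and $u^0=0$, let
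\[
x^k=(c_k\id+T_{i_k})^{-1}u^k,\qquad u^1=c_0x^0,\qquad u^{k+1}=2c_kx^k-u^k\quad(k\geq1).
\]
To verify this, put $u_*^k=c_kx^*+y^*$ for even $k$ and $u_*^k=c_{k-1}x^*-y^*$ for odd $k$. The nonexpansive map $2c_k(c_k\id+T_{i_k})^{-1}-\id$ sends $u^k_*$ to $u_*^{k+1}$. Hence $\|u^k-u^k_*\|$ is nonincreasing for $k\geq1$, and
\[
\|u^1-u_*^1\|^2\leq\tfrac12\|2c_0x^0-u^1_*\|^2+\tfrac12\|u_*^1\|^2\leq\tfrac12\|u_*^0\|^2+\tfrac12\|u_*^1\|^2\leq R^2.
\]
It follows that $c_n\|x^n-x^*\|\leq\|u^n-u^n_*\|\leq R$ for $n\geq1$.
\end{remark}

\begin{remark}
We add three observations on Theorem \ref{th-two}, for $n\geq1$.

(i) \emph{A dimension polynomial in $n$ suffices for the order $1/n$.} Let $\gamma=c_0=R=1$. Take a maximizer $(G_k)$ of \eqref{P} for the modulus $2$, so that $\langle S,G_n\rangle\geq(2n+3)^{-2}$. Set
\[
G_k'=\tfrac12EG_kE^T,\qquad E=\begin{pmatrix}1&0\\1/2&1\end{pmatrix}.
\]
For the modulus $1$ we then have $\langle Q_{i_k},G'_k\rangle\geq\langle S,G_k'\rangle\geq\frac12(2n+3)^{-2}$ and $\tr G_0'\leq0.9$. Thus \eqref{margin} holds with $\eps=\theta'^2=\frac18(2n+3)^{-2}$. Apply Lemma \ref{lem-embed} with $D=400(n+1)^2b$. It shows that, for an absolute constant $C_0$ and all $d\geq C_0n^7\ln(2nb)$, every $b$-bit protocol has error greater than $1/(3(2n+3))$ with probability at least $1/2$.

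(ii) \emph{An exponential limit on the message size is necessary.} Fix a public $\eps$-net of the ellipsoid $c_0^2\|x\|^2+\|y\|^2\leq R^2$. With $e^{O(d)}$ bits, agent 2 can list the net points within $\eps$ of the graph of $B$. Agent 1 then picks a listed point within $\eps$ of $\{(x,y):-y\in Ax\}$. Comparing the two nearby graph points with $(x^*,y^*)$ by monotonicity shows that its first component is within $O(\sqrt\eps)$ of $x^*$. So one message of this size gives any prescribed accuracy.

(iii) \emph{The order $1/n$ for objective values is optimal too.} Take $c_0=R=1$ and $\gamma=1/n$, so that $\theta>0.4$. For a hard instance put $f=\frac\gamma2\|\cdot\|^2+2d_{C_1}$ and $g=d_{C_2}$. These convex functions are $3$-Lipschitz on the unit ball. Since $\|y^*\|\leq1$ and $\|y^*+\gamma x^*\|\leq2$, the point $x^*$, which lies in this ball, minimizes $f+g$. By strong convexity and Theorem \ref{th-lower}, in high dimension every protocol with $n$ messages of at most $e^{cd}$ bits leaves an objective gap of at least $0.08/n$, with probability at least $1-e^{-cd}$.
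\end{remark}

We turn to the regime of linear convergence.

\begin{theorem}\label{th-smooth}
Let $0<\mu<\beta$, $\kappa=\beta/\mu$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Two agents hold $A,B:\cH\to\cH$ such that $A-\mu\id$ and $B-\mu\id$ are $(\beta-\mu)^{-1}$-cocoercive. Assume that the zero $x^*$ of $A+B$ satisfies $\|x^*\|^2+\|Bx^*\|^2/(\mu\beta)\leq R^2$. For an alternating schedule with $n\geq1$ messages, the minimax error for $x^*$ is
\[
\sqrt{\frac{\kappa}{\kappa+1}}\;\rho^nR.
\]
The lower bound holds already for gradients of functions of the form $\frac\mu2\|\cdot\|^2+\frac{\beta-\mu}2d_C^2$ with $C$ a polytope. These are $\mu$-strongly convex and have $\beta$-Lipschitz gradient.
\end{theorem}

\begin{proof}
By scaling we may assume $\mu\beta=1$ and $R=1$. We use Remark \ref{rem-cases}(ii) and the coordinates $w=(u,v)=(x+y,x-y)$, where $y=Bx=-Ax$. For scalars $x,a$,
\[
(a-\mu x)(\beta x-a)=\frac{\mu+\beta+2}{4}\big(\rho^2(x+a)^2-(x-a)^2\big).
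\]
So, up to positive factors, $Q_1$ and $Q_2$ are the forms $\rho^2v^2-u^2$ and $\rho^2u^2-v^2$. The forms of $P$ and $S$ are $(u^2+v^2)/2$ and $(u+v)^2/4$.

We solve \eqref{P}. Denote the diagonal entries of $G_k$ by $a_k$ and $b_k$, labeled so that the constraint of agent $i_k$ reads $a_k\leq\rho^2b_k$. The labels switch places at each turn, so $G_k\succeq G_{k+1}$ implies $b_{k+1}\leq a_k$. From $a_0+b_0\leq2$ we get $a_0\leq\ell\rho^2$, where $\ell=2/(1+\rho^2)$. Hence $b_n\leq\ell\rho^{2n}$, and
\[
\langle S,G_n\rangle\leq\tfrac14\big(\sqrt{a_n}+\sqrt{b_n}\big)^2\leq\tfrac14(1+\rho)^2\ell\rho^{2n}=\frac\kappa{\kappa+1}\rho^{2n}.
\]
For equality, take $b_k=\ell\rho^{2k}$ and $a_k=\ell\rho^{2k+2}$, and give every $G_k$ the off-diagonal entry $\ell\rho^{2n+1}$. Then the differences $G_k-G_{k+1}$ are diagonal and positive semidefinite, and $G_n$ is positive semidefinite of rank one.
\end{proof}

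Our last result concerns the resolvent of a sum of $p$ operators. It includes the projection onto an intersection of $p$ convex sets, accessed cyclically as in Dykstra's algorithm.

\begin{theorem}\label{th-many}
Let $p\geq2$ and $\gamma,R>0$. Agent $i$ holds a maximally monotone operator $T_i$. Assume that there are $x^*$ and $a_i^*\in T_ix^*$ with
\[
\gamma x^*+\sum_{i=1}^pa_i^*=0,\qquad\sum_{i=1}^p\|a_i^*\|^2\leq R^2.
\]
Let $\theta_n$ be the minimax error for $x^*$ under the cyclic schedule $i_k=1+(k\bmod p)$ with $n$ messages. Then
\[
\lim_{n\to+\infty}n\theta_n=\frac R\gamma\sqrt{\frac{p(p^2-1)}{12}}.
\]
\end{theorem}

\begin{proof}
We may take $\gamma=R=1$. Let $w=(a_1,\dots,a_p)$, let $\xi_i=-\one$, where $\one=(1,\dots,1)$, and let $\eta_i$ be the $i$-th unit vector. Then $P=I$, $S=\one\one^T$ and $P(\Lambda)=I+\Lambda\one^T+\one\Lambda^T$. Put
\[
m(\Lambda)=\sum_i\Lambda_i,\qquad V(\Lambda)=p\|\Lambda\|^2-m(\Lambda)^2=\sum_{i<j}(\Lambda_i-\Lambda_j)^2,\qquad\alpha=\sqrt{\frac{p^2-1}{12}}.
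\]
The smallest eigenvalue of $P(\Lambda)$ is $1+m(\Lambda)-\sqrt p\,\|\Lambda\|$, so $P(\Lambda)\succeq0$ if and only if $V(\Lambda)\leq1+2m(\Lambda)$. Moreover, $P(\Lambda)-sS=P(\Lambda-\frac s2\one)$. Hence \eqref{stair} becomes
\begin{equation}\label{parab}
p\,\theta_n^{-2}=\max\big\{1+2m(\Lambda^n)-V(\Lambda^n)\big\},
\end{equation}
where the maximum is taken over all staircases. We show that this maximum is asymptotic to $n^2/\alpha^2$.

\emph{Upper estimate for \eqref{parab}.} Take a staircase and put $\nu_k=\sqrt{1+2m(\Lambda^k)}$. Since $\sqrt V$ is a seminorm, $\lambda_k\sqrt{p-1}\leq\nu_k+\nu_{k-1}$. Together with $\nu_k^2-\nu_{k-1}^2=2\lambda_k$, this gives
\begin{equation}\label{incr}
\nu_k-\nu_{k-1}\leq2.
\end{equation}
Let $\chi(j)=\frac{p-1}2-(j\bmod p)$. Over one period the values of $\chi$ have sum $0$, and their squares have sum $p\alpha^2$. The projection of $\Lambda^k$ onto $\one^\perp$ has squared norm $V(\Lambda^k)/p$. The Cauchy--Schwarz inequality therefore yields
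\[
\sum_{l=0}^k\lambda_l\chi(k-l)=\sum_{i=1}^p\Lambda_i^k\,\chi(k-i+1)\leq\alpha\sqrt{V(\Lambda^k)}\leq\alpha\nu_k.
\]
The partial sum $\sum_{j=0}^{J-1}\chi(j)$ equals $J'(p-J')/2$, where $J'=J\bmod p$. These partial sums are nonnegative, and their mean over one period is $\alpha^2$. Let $M\leq n-p+1$. We sum the last inequality over $k=0,\dots,N$ and average over $N=M,\dots,M+p-1$. This gives $\alpha^2m(\Lambda^M)\leq\alpha\sum_{k=0}^{M+p-1}\nu_k$, that is,
\begin{equation}\label{boot}
\nu_M^2\leq1+\frac2\alpha\sum_{k=0}^{M+p-1}\nu_k.
\end{equation}

Suppose that $\nu_k\leq\beta k+O(1)$ for some $\beta>0$, uniformly over all staircases of all lengths. Then \eqref{boot} gives $\nu_k\leq\sqrt{\beta/\alpha}\,k+O(1)$, with the same uniformity; for the last $p-1$ indices we use \eqref{incr}. By \eqref{incr} we may start from $\beta=2$, and the iteration $\beta\mapsto\sqrt{\beta/\alpha}$ converges to $1/\alpha$. Hence the maximum in \eqref{parab} is at most $(1+o(1))n^2/\alpha^2$.

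\emph{Lower estimate for \eqref{parab}.} Fix $0<\beta<1/\alpha$. Let $\sigma_l=1$ for $l<0$, and let the increments $\Delta_l=\sigma_l-\sigma_{l-1}$ equal $\beta_0\in(0,\beta]$ for $0\leq l<l_0$ and $\beta$ for $l\geq l_0$. We have $\sigma_l\leq\sigma_{l-p}+p\Delta_l$. Choosing first $\beta_0$ small and then $l_0$ large, we can thus ensure that $\alpha\Delta_l\sigma_l\leq\sigma_{l-p}$ for all $l$. The sequence $g(l)=(\sigma_l^2-1)/(2p)$ has nonnegative, nondecreasing increments, and
\[
g(l)-g(l-1)\leq\frac{\sigma_{l-p}}{p\alpha}.
\]

Put $n'=n-p+1$. At turn $k$, raise coordinate $i_k$ to $g(k')$, where $k'=\min\{k,n'\}$. After this turn the coordinates are $g(\min\{l,n'\})$ for $l=k-p+1,\dots,k$. All of them are at least $g(k'-p)$, and consecutive ones differ by at most $\sigma_{k'-p}/(p\alpha)$. Since $\sum_{1\leq i<j\leq p}(i-j)^2=p^2\alpha^2$, we obtain
\[
V(\Lambda^k)\leq\sigma_{k'-p}^2\leq1+2m(\Lambda^k).
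\]
So this is a staircase. At turn $n$ all coordinates equal $g(n')$, and the objective in \eqref{parab} equals $\sigma_{n'}^2=(1+o(1))\beta^2n^2$. Letting $\beta$ tend to $1/\alpha$, we conclude that $n\theta_n\to\sqrt p\,\alpha$.
\end{proof}

\end{document}
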